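# Two sample test of spectral densities under unrecorded deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equality of two spectral densities is tested when observations have been deleted at random from two Gaussian stationary series and the gaps have been closed. For Hölder smoothness $\eta>1/2$, length $n$ and deletion probability $p\le n^{-\nu}$, with $\nu>0$ arbitrary, the minimax separation rate is shown to be $\{p/\log(1+pn^{2/(4\eta+1)})\}^{\eta}$. The two series may differ in length and in deletion probability. For fixed $p$, no test does better than a power of $1/\log n$, whereas the minimax rate for testing white noise is $n^{-\eta/(4\eta+1)}$.

*Keywords:* cluster expansion, deletion channel, minimax separation rate, unobserved sampling times.

## 1 Introduction

Comparing the spectra of two stationary series is a classical problem, and the two records seldom have the same length. Sometimes one experiment simply ran longer. Sometimes observations were discarded and the remaining ones joined together. In the second case, two recorded values that are $h$ places apart need not be $h$ time steps apart. This paper asks how much that costs.

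Coates and Diggle (1986) compared two spectra through periodogram ratios. Dette and Paparoditis (2009) used smoothed periodograms, and Preuß and Hildebrandt (2013) allowed unequal lengths. Nadin, Krivobokova and Enikeeva (2026) studied the problem from the minimax point of view. For $\eta$-Hölder spectral densities and polynomially comparable lengths, they obtained the separation rate $(n_1^{-1}+n_2^{-1})^{2\eta/(4\eta+1)}$. Our question comes from their electroencephalography example. There, stimulation periods of equal duration give series of different lengths because artefacts have been removed, and some outliers are then dropped as well. Their model treats what is left as consecutive observations.

Sampling along a random walk goes back to Shapiro and Silverman (1960), who studied when the autocovariance of the sampled sequence determines the original spectrum. Bloomfield (1970) considered randomly missing observations. Masry (1980) gave consistent spectral estimators, with rates, for Poisson sampling at unknown times. Philippe and Viano (2010) described the second-order structure of a discrete-time process sampled along a random walk. We know of no minimax lower bound for spectral density testing or estimation that accounts for the unknown times.

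The same mechanism appears in trace reconstruction, where a fixed string is recovered from independent copies subjected to deletions. De, O'Donnell and Servedio (2017) and Nazarov and Peres (2017) showed that methods based on first moments need stretched-exponentially many copies. That barrier does not apply to general methods. Quasipolynomially many copies suffice (Burudgunte, Valiant and Wang, 2026), although polynomially many do not (OpenAI, 2026). Closest to our lower bound is the work of Rivkin, Valiant and Valiant (2025), who proved a stretched-exponential lower bound for strings of probabilities. From it we take the idea of hiding a sign in an alternating pattern under a smooth envelope. Our setting has a single dependent trajectory, in which correlated pairs of observations overlap arbitrarily.

We determine the minimax rate, including its logarithmic factor, whenever the deleted fraction is polynomially small. The classical rate survives if and only if the expected number of deletions is $O(n^{(4\eta-1)/(4\eta+1)})$. When a fixed fraction is deleted, the rate becomes logarithmic for every test. This cannot be deduced from autocovariances alone, because fourth moments retain much of the information that autocovariances lose. Indeed, we show that they allow white noise to be tested at a polynomial rate, and that this rate is optimal.

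## 2 Problem Statement

Let $X_1$ and $X_2$ be independent centred stationary Gaussian sequences with autocovariances $\gamma_k$ and spectral densities $f_k(x)=\sum_{j\in\mathbb Z}\gamma_k(j)e^{\mathrm i jx}$, $k=1,2$. Each of $X_k(1),X_k(2),\dots$ is deleted with probability $p_k=1-q_k$, independently of everything else. The data are the first $n_k$ survivors,
$$
Y_{k,t}=X_k(S_{k,t}),\qquad S_{k,t}=\tau_{k,1}+\dots+\tau_{k,t},\qquad t=1,\dots,n_k .
$$
The increments are independent, with $\mathrm P(\tau_{k,s}=j)=q_kp_k^{\,j-1}$ for $j\ge1$. The positions $S_{k,t}$ are not observed.

Fix $0<c_0<1<M_0$ and $M_1>0$, and let $s$ be the largest integer smaller than $\eta$. The class $\mathcal F_\eta$ consists of the even $2\pi$-periodic functions with $c_0\le f\le M_0$ and $|f^{(s)}(x)-f^{(s)}(y)|\le M_1|x-y|^{\eta-s}$. Write $\|f\|_2^2=(2\pi)^{-1}\int_{-\pi}^\pi f^2$. For $f_1,f_2\in\mathcal F_\eta$ we test
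$$
\mathrm H_0:\ f_1=f_2\qquad\text{against}\qquad \mathrm H_1:\ \|f_1-f_2\|_2\ge\rho .
$$

**Definition 1.** Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The minimax separation boundary $\rho^*$ is the infimum of those $\rho$ for which some test has type I error at most $\alpha$ throughout $\mathrm H_0$ and type II error at most $\beta$ throughout $\mathrm H_1$.

**Assumption 1.** The smoothness satisfies $\eta>1/2$, and the deletion probabilities are known and lie in $[0,1/4]$.

This assumption holds throughout. Unless stated otherwise, the positive constants $c$, $C$, $\mathcal C_i$ and $n_0$ depend only on $\eta,c_0,M_0,M_1,\alpha,\beta$. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$.

We use two standard facts. By Jackson's theorem and summation over dyadic blocks, every $f\in\mathcal F_\eta$ satisfies
$$
\sum_{j\ge d}\gamma(j)^2\le Cd^{-2\eta}\quad(d\ge1),\qquad \sum_j|\gamma(j)|\le C. \tag{1}
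$$
By Bernstein's inequality, every even real trigonometric polynomial $g$ of degree at most $d$ satisfies
$$
\|g\|_\infty\le cd^{-\eta}\ \Longrightarrow\ 1+g\in\mathcal F_\eta . \tag{2}
$$

## 3 Testing procedure

Deletion turns the autocovariance $\gamma(h)$ into $\tilde\gamma(h)=\mathrm E\,\gamma(S_h)$. For example, $\gamma(h)=\phi^h$ becomes $\{q\phi/(1-p\phi)\}^h$. If $p_1\ne p_2$, the recorded series therefore have different spectra in general, even under $\mathrm H_0$. The test first undoes this distortion at those lags where the inversion is stable.

### 3.1 Data transformation

Since $\mathrm P(S_h=j)=\binom{j-1}{h-1}q^hp^{j-h}$, every summable sequence $a$ satisfies
$$
\sum_{h\ge1}\mathrm E\,a(S_h)\,w^{h-1}=q\sum_{j\ge1}a(j)(p+qw)^{j-1},\qquad |w|\le1. \tag{3}
$$
This is the identity used by De et al. (2017) and Nazarov and Peres (2017). Define the *horizon* $\ell$ and the rate $\varphi$ by
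$$
\ell(n,p)=\frac{\log\big(1+p\,n^{2/(4\eta+1)}\big)}{p},\qquad \ell(n,0)=n^{2/(4\eta+1)},\qquad \varphi(n,p)=\ell(n,p)^{-\eta}.
$$
The horizon decreases in $p$ and tends to infinity with $n$, uniformly in $p\le1/4$. Put $K=\lfloor\min_k\ell(n_k,p_k)/15\rfloor$ and $N_k=\lfloor n_k/4\rfloor$.

1. **Splitting.** For $0\le h\le5K$, compute
$$
W^{(1)}_{k,h}=\frac1{N_k}\sum_{t=1}^{N_k}Y_{k,t}Y_{k,t+h},\qquad W^{(2)}_{k,h}=\frac1{N_k}\sum_{t=2N_k+1}^{3N_k}Y_{k,t}Y_{k,t+h}.
$$

2. **Inversion.** For $i=1,2$, set $\hat\gamma^{(i)}_k(0)=W^{(i)}_{k,0}$ and
$$
\hat\gamma^{(i)}_k(j)=\sum_{h=j}^{5K}\binom{h-1}{j-1}q_k^{-h}(-p_k)^{h-j}\,W^{(i)}_{k,h},\qquad 1\le j\le K .
$$

The two vectors $\hat{\boldsymbol\gamma}_k^{(1)},\hat{\boldsymbol\gamma}_k^{(2)}\in\mathbb R^{K+1}$ have the same distribution and estimate $\boldsymbol\gamma_k=\{\gamma_k(j)\}_{j=0}^K$. The following lemma is proved in the Supplementary Material.

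**Lemma 1 (Corrected autocovariances).** *Let $n_1,n_2\ge n_0$ and $f_k\in\mathcal F_\eta$. Then*
$$
\big\|\mathrm E\hat{\boldsymbol\gamma}^{(i)}_k-\boldsymbol\gamma_k\big\|\le CK^{-\eta},\qquad \big\|\mathrm{Cov}\big(\hat{\boldsymbol\gamma}^{(i)}_k\big)\big\|\le CK^{-2\eta-1/2}.
$$
*The joint law of $\hat{\boldsymbol\gamma}^{(1)}_k$ and $\hat{\boldsymbol\gamma}^{(2)}_k$ is within total variation distance $Cn_k^{1/2-\eta}$ of the product of its marginals.*

### 3.2 Test statistic

The statistic and the test are
$$
T=\big\langle\hat{\boldsymbol\gamma}^{(1)}_1-\hat{\boldsymbol\gamma}^{(1)}_2,\ \hat{\boldsymbol\gamma}^{(2)}_1-\hat{\boldsymbol\gamma}^{(2)}_2\big\rangle,\qquad \psi=\mathbf 1\{T>\mathcal C_1K^{-2\eta}\}.
$$

### 3.3 Main result

**Theorem 1.** *There are constants $\mathcal C_1,\dots,\mathcal C_4$ and $n_0$ such that the following holds for all $n_1,n_2\ge n_0$.*

*(i) The test $\psi$ has level $\alpha$, and its type II error is at most $\beta$ whenever $\|f_1-f_2\|_2\ge\mathcal C_2\max_k\varphi(n_k,p_k)$. Hence*
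$$
\rho^*\le\mathcal C_2\max_{k=1,2}\varphi(n_k,p_k).
$$

*(ii) Fix $\nu>0$, and allow $\mathcal C_3$ and $n_0$ to depend on it. If $p_k\le n_k^{-\nu}$ for $k=1,2$, then*
$$
\rho^*\ge\mathcal C_3\max_{k=1,2}\varphi(n_k,p_k).
$$

*(iii) For all $p_1,p_2\in[0,1/4]$, with $\vartheta=\max\{\eta+1/2,\,2-\eta\}$,*
$$
\rho^*\ge\mathcal C_4\max_{k=1,2}\ \varphi(n_k,p_k)(\log n_k)^{-\vartheta}.
$$

The proof is in Appendix A.1. No relation between $n_1$ and $n_2$ is required. For $p_1=p_2=0$, the rate is that of Nadin et al. (2026). For series of equal length and equal deletion probability, there are three regimes.

**Corollary 1.** *Let $n_1=n_2=n\to\infty$ and $p_1=p_2=p$.*

*(i) We have $\rho^*=O(n^{-2\eta/(4\eta+1)})$ if and only if $np=O(n^{(4\eta-1)/(4\eta+1)})$.*

*(ii) If $p=n^{-\nu}$ with $0<\nu<2/(4\eta+1)$, then $\rho^*\asymp(n^{\nu}\log n)^{-\eta}$.*

*(iii) If $p>0$ is fixed, then $(\log n)^{-\max\{2\eta+1/2,\,2\}}\lesssim\rho^*\lesssim(\log n)^{-\eta}$.*

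When deletions are frequent, the lower bounds come from a pair
$$
f_\pm(x)=1\pm2\epsilon\,w(x)\cos(2Dx),
$$
where $w$ is a narrow window around the frequency $\pi$. The autocovariance is an echo near lag $2D$ whose signs alternate. One deletion between an observation and its echo nearly reverses the sign of their correlation. Once $pD$ exceeds a large multiple of $\log n$, the parity of the number of such deletions is almost uniform. The proof shows that the sign is then hidden from the full likelihood.

## 4 Application to white noise testing

Without deletions, testing $f\equiv1$ from one series has the same rate as the two-sample problem. With deletions the two problems are very different. Let $\rho^*_{\mathrm{wn}}$ be the minimax separation boundary for testing $f\equiv1$ against $f\in\mathcal F_\eta$, $\|f-1\|_2\ge\rho$, from $Y_1,\dots,Y_n$.

**Theorem 2.** *For fixed $p\in(0,1/4]$, as $n\to\infty$,*
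$$
\rho^*_{\mathrm{wn}}\asymp n^{-\eta/(4\eta+1)}.
$$
*The rate is attained by rejecting for large values of*
$$
V=\frac1{n-K'}\sum_{t=1}^{n-K'}\sum_{h=1}^{K'}(Y_t^2-1)(Y_{t+h}^2-1),\qquad K'=\lceil n^{1/(4\eta+1)}\rceil .
$$

The proof is in Appendix A.3. The rate is the square root of the classical one. Autocovariances of squares were used for diagnostic checking by McLeod and Li (1983). They help here because the moments of squares involve $\mathrm E\,\gamma(S_h)^2$, in which no cancellation can occur. Thus the presence of an echo can be detected at polynomially long lags, although its sign can be lost at polylogarithmic lags.

## 5 Discussion

A shorter record and a thinned record carry very different information. Dropping the last one per cent of a series does not change the rate. Dropping one per cent at random unrecorded positions makes the rate logarithmic. That lower bound compares just two spectral densities, so it also applies to estimating $f$ in $\mathcal L_2$. All the lower bounds remain valid when $p$ is unknown.

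We have not determined the exact rate when $p$ is fixed or decays more slowly than every power of $n$. There, our two-sample bounds differ by a power of $\log n$. The model is also an idealisation, since real artefact removal deletes runs of observations and depends on the data. Finally, the test uses $\eta$ and the $p_k$, its constants have not been optimised, and we have not studied it numerically.

## A Appendix

The index $k$ is dropped when only one series is involved. For a real sequence $a$ supported on $\{1,\dots,d\}$, put
$$
f_a(x)=1+2\sum_ja(j)\cos(jx),\qquad \delta=d^{1/2}\|a\| .
$$
Let $\mathrm P_a$ be the law of $(Y_1,\dots,Y_n)$ under $f_a$. In particular $\mathrm P_0=\mathcal N(0,\mathbf I)$, whatever the value of $p$. For a symmetric matrix $A$ with $\|A\|<1$, let $\Lambda(A)$ be the density of $\mathcal N(0,\mathbf I+A)$ with respect to $\mathrm P_0$. Gaussian integration gives
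$$
\mathrm E_0\{\Lambda(A)\Lambda(A')\}=\det(\mathbf I-AA')^{-1/2}. \tag{4}
$$

An *edge* is a pair $e=(t,u)$ of positive integers with $t<u\le t+d$. Its random weight is $a_e=a(S_u-S_t)$. For $m\ge1$ define
$$
\mu_m^2=\sum_{e_1,\dots,e_m}\{\mathrm E(a_{e_1}\cdots a_{e_m})\}^2,\qquad \omega_m=\min\{2^m\mu_m,\ (12\delta)^m\}.
$$
The sum runs over ordered $m$-tuples of edges with endpoints in $\{1,\dots,(m+1)d\}$, with repetitions allowed. The next two lemmas are proved in the Supplementary Material.

**Lemma 2 (Comparison of laws).** *Let $\delta_0=e^{-6}/192$. If $n\ge\max\{8,d\}$ and $\delta\log n\le\delta_0$, then*
$$
\mathrm{TV}(\mathrm P_a,\mathrm P_{-a})\le8n^{-2}+48\,n\sum_{m\ \mathrm{odd}}4^m\omega_m, \tag{5}
$$
$$
\mathrm{TV}(\mathrm P_a,\mathrm P_0)\le8n^{-2}+6\,(n/d)^{1/2}\sum_{m\ge1}2^m\omega_m . \tag{6}
$$

**Lemma 3 (Echo).** *Let $m_0\ge1$ and $D\ge26m_0^2$ be integers, let $d=3D$ and let $0<\epsilon\le1$. There is a sequence $a$ supported on $\{1,\dots,d\}$ with*
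$$
\|f_a-1\|_\infty\le2\epsilon,\qquad \frac{\epsilon^2}{32m_0}\le\|a\|^2\le\frac{\epsilon^2}{4m_0},
$$
*such that, for every odd $m\le m_0$ and all edges $e_1,\dots,e_m$,*
$$
|\mathrm E(a_{e_1}\cdots a_{e_m})|\le e^{-pD/2}+4m\,e^{-D/(8m)}. \tag{7}
$$

Below, $\epsilon_0\in(0,\delta_0]$ is a sufficiently small constant and $n$ is large.

### A.1 Proof of Theorem 1

*Step 1. Proof of part (i).*

By Lemma 1, we may treat the two factors of $T$ as independent, at a cost of $o(1)$ in each error probability. Let $\boldsymbol\theta$ and $\Omega$ be their common mean and covariance matrix. Then $\mathrm ET=\|\boldsymbol\theta\|^2$ and
$$
\mathrm{Var}(T)=2\boldsymbol\theta^{\mathsf T}\Omega\boldsymbol\theta+\mathrm{tr}(\Omega^2)\le C\big(K^{-2\eta}\|\boldsymbol\theta\|^2+K^{-4\eta}\big).
$$
Under $\mathrm H_0$ we have $\|\boldsymbol\theta\|\le CK^{-\eta}$. In general, Parseval's identity and (1) give
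$$
\|\boldsymbol\theta\|\ge2^{-1/2}\|f_1-f_2\|_2-CK^{-\eta}.
$$
Also $K^{-\eta}\le C\max_k\varphi(n_k,p_k)$. Choose first $\mathcal C_1$ and then $\mathcal C_2$ large. Chebyshev's inequality then bounds the two errors by $\alpha/2+o(1)$ and $\beta/2+o(1)$.

*Step 2. Reduction of the lower bounds to one series.*

Fix $k$, and give the other series a spectral density $f^0\in\mathcal F_\eta$. Suppose that series $k$ has a law under $f^0$ whose total variation distance from some mixture over $\{f\in\mathcal F_\eta:\|f-f^0\|_2\ge\rho\}$ is less than $1-\alpha-\beta$. Then $\rho^*\ge\rho$. It is therefore enough to treat each series separately.

Write $\ell=\ell(n,p)$, $\ell_0=\ell(n,0)$ and $L=\log n$. From $\log(1+x)\ge x/(1+x)$ we get
$$
\ell_0/\ell\le1+p\ell_0=e^{p\ell}. \tag{8}
$$
Steps 3 and 4 show that $\rho^*\ge c\ell^{-\eta}$ when $\ell\ge n^{1/(2\eta+1)}$. Steps 5 and 6 treat shorter horizons.

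*Step 3. Long horizon: the prior.*

We use random signs, as in Ingster and Suslina (2003), together with a high-pass filter. Let $D=\lceil(12\eta+3)\ell\rceil$, $\epsilon=\epsilon_0D^{-\eta}$, $x_j=2\pi j/D$ and $\mathcal J=\{j:D/4\le j<D/2\}$. Define
$$
F(x)=\Big|\frac1D\sum_{j=0}^{D-1}e^{\mathrm ijx}\Big|^2,\qquad \lambda(x)=\mathrm P\big\{\mathrm{Bin}\big(D,\sin^2(x/2)\big)\ge D/2\big\}.
$$
The function $F$ has mean $1/D$, and $\sum_{j=0}^{D-1}F(x-x_j)=1$. The function $\lambda$ is an even trigonometric polynomial of degree at most $D$ with values in $[0,1]$. It is at least $1/2$ for $\pi/2\le|x|\le\pi$. By Hoeffding's inequality it is at most $e^{-D/8}$ for $|x|\le\pi/3$.

For $v\in\mathbb R^{\mathcal J}$ put
$$
F_v(x)=\sum_{j\in\mathcal J}v_j\{F(x-x_j)+F(x+x_j)\},\qquad g_v(x)=\lambda(x)F_v(x)\cos(3Dx).
$$
Let $a_v(j)$, $j\ge1$, be the Fourier coefficients of $g_v$. They vanish unless $D<j<5D$. The Cauchy–Schwarz inequality gives
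$$
\|F_v\|_2^2\le2\|v\|^2/D,\qquad \|a_v\|^2\le\|v\|^2/D. \tag{9}
$$

For a sign vector $\sigma$ we have $\|g_\sigma\|_\infty\le1$ and $|g_\sigma(x_j)|\ge1/2$ for $j\in\mathcal J$. Averaging $g_\sigma^2$ over $10D$ equispaced points gives its exact mean, so $\|g_\sigma\|_2^2\ge|\mathcal J|/(40D)$. By (2), the functions $1+\epsilon g_\sigma$ belong to $\mathcal F_\eta$, and they are at distance at least $c\epsilon$ from $f^0\equiv1$. We draw $\sigma$ uniformly.

We claim that
$$
\sum_{h\ge1}\{\mathrm E\,a_v(S_h)\}^2\le e^{-pD/6}\|v\|^2/D. \tag{10}
$$
With $z=e^{\mathrm ix}$, the functions $H(z)=z^D\lambda(x)$ and $Q(z)=z^{D-1}F_v(x)/2$ are polynomials in $z$, and
$$
\sum_{j\ge1}a_v(j)z^{j-1}=z^DH(z)Q(z).
$$
On the circle $z=p+qw$, $|w|=1$, we have $|H(z)|\le1$ and $|z|^2=1-2p(1-\mathrm{Re}\,z)$. If $\mathrm{Re}\,z\le1/2$, then $|z|^D\le e^{-pD/2}$.

If $\mathrm{Re}\,z>1/2$, the arc $|x|\le\pi/3$ contains an arc of length $\pi/3$ with one end at $\arg z$. Its harmonic measure at $z$ is therefore at least $1/6$. Subharmonicity of $\log|H|$ gives $|H(z)|\le e^{-D/48}$.

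In both cases $|z^DH(z)|\le e^{-pD/12}$. Write $Q(z)=\sum_jb(j)z^{j-1}$. By (3), the mean of $|qQ(p+qw)|^2$ over $|w|=1$ is
$$
\sum_h\{\mathrm E\,b(S_h)\}^2\le\mathrm E\sum_hb(S_h)^2\le\|b\|^2\le\|v\|^2/D .
$$
Applying (3) to $a_v$ now proves (10).

*Step 4. Long horizon: the chi-square distance.*

Let $(\sigma',S')$ be an independent copy of $(\sigma,S)$. Define a matrix $M=\sum_{t=1}^nM_t$ by
$$
v^{\mathsf T}M_tv'=\epsilon^2\sum_{t<u\le n}a_v(S_u-S_t)\,a_{v'}(S'_u-S'_t).
$$
The lags in each factor are distinct, so (9) gives $\|M_t\|\le\epsilon^2/D$ and $\|M_t\|_F\le\epsilon^2D^{-1/2}$. Since $n\le D^{2\eta+1}\le D^{4\eta}$, we have $\|M\|\le\epsilon_0^2$ and $n\epsilon^4\le\epsilon_0^4$.

Given $(\sigma,S)$, the covariance matrix of the data is $\mathbf I+A$ with $\|A\|\le\epsilon$. If $A'$ corresponds to $(\sigma',S')$, then $\mathrm{tr}(AA')/2=\sigma^{\mathsf T}M\sigma'$. Expanding the logarithm of (4), the chi-square distance between the mixture and $\mathrm P_0$ satisfies
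$$
1+\chi^2\le e^{n\epsilon^4}\,\mathrm E\,e^{\sigma^{\mathsf T}M\sigma'}\le e^{\epsilon_0^4}\,\mathrm E\det(\mathbf I-MM^{\mathsf T})^{-1/2}\le e^{\epsilon_0^4}\,\mathrm E\,e^{\|M\|_F^2}.
$$
The middle inequality replaces the signs by Gaussian variables, using $\cosh x\le e^{x^2/2}$.

By (10), (8) and the choice of $D$,
$$
\|\mathrm EM\|_F\le n\epsilon^2D^{-1/2}e^{-pD/6}\le\epsilon_0^2\big\{(\ell_0/\ell)e^{-p\ell}\big\}^{2\eta+1/2}\le\epsilon_0^2 .
$$
The matrix $M_t$ depends only on the increments with indices in $(t,t+5D)$. Hence $\mathrm E\|M-\mathrm EM\|_F^2\le10n\epsilon^4$, and $\mathrm E\|M\|_F\le5\epsilon_0^2$.

Divide the pairs $(\tau_s,\tau_s')$ into at most $n/D$ groups of at most $5D$ consecutive ones. Changing one group affects at most $10D$ of the $M_t$, so it changes $\|M\|_F$ by at most $20\epsilon^2D^{1/2}$. The bounded differences inequality gives
$$
\mathrm P(\|M\|_F>5\epsilon_0^2+y)\le\exp\{-y^2/(200\epsilon_0^4)\},\qquad y>0.
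$$
Thus $\chi^2\to0$ as $\epsilon_0\to0$, uniformly in $n$ and $p$. By Step 2, $\rho^*\ge c\ell^{-\eta}$.

*Step 5. Short horizon: proof of part (ii).*

Let $\ell<n^{1/(2\eta+1)}$. Since $2/(4\eta+1)>1/(2\eta+1)$, inequality (8) gives $p\ell\ge cL$. Consequently
$$
\varphi(n,p)\le C(p/L)^\eta,\qquad L/p\le Cn^{1/2}. \tag{11}
$$
The second bound ensures that $d\le n$ for the choices of $D$ made below.

Take $a$ from Lemma 3 with $\epsilon\le\epsilon_0D^{-\eta}$. Then $f_{\pm a}\in\mathcal F_\eta$ by (2), and
$$
\|f_a-f_{-a}\|_2=8^{1/2}\|a\|\ge\frac{\epsilon}{2m_0^{1/2}},\qquad \delta\le\epsilon\,(D/m_0)^{1/2}. \tag{12}
$$
For $m\le m_0$, the sum defining $\mu_m^2$ has at most $d^{3m}$ terms. Use (7) for the odd $m\le m_0$, and $\omega_m\le(12\delta)^m$ for $m>m_0$. If $\delta L\le\delta_0$, then (5) gives
$$
\mathrm{TV}(\mathrm P_a,\mathrm P_{-a})\le8n^{-2}+48n\Big\{m_0d^{3m_0}\big(e^{-pD/2}+4m_0e^{-D/(8m_0)}\big)+(48\delta)^{m_0}\Big\}. \tag{13}
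$$

Suppose that $p\le n^{-\nu}$, and choose
$$
m_0=\Big\lceil\frac2{\nu(\eta-1/2)}\Big\rceil,\qquad D=\lceil(6m_0+4)L/p\rceil,\qquad \epsilon=\epsilon_0D^{-\eta}.
$$
Then $D\ge n^\nu$ and $\delta\le n^{-\nu(\eta-1/2)}$, so both lemmas apply for large $n$. Moreover $d^{3m_0}e^{-pD/2}\le n^{-2}$ and $\delta^{m_0}\le n^{-2}$, while $e^{-D/(8m_0)}$ decays faster than every power of $n$. The right side of (13) is therefore $O(n^{-1})$.

By (11) and (12), the separation is at least a constant multiple of $\varphi(n,p)$. Together with Step 4, this proves part (ii).

*Step 6. Short horizon: proof of part (iii).*

For general $p$, choose instead
$$
m_0=\lceil2L/\log L\rceil,\qquad D=\lceil L^2/p\rceil,\qquad \epsilon=\epsilon_0\min\big\{D^{-\eta},\ (m_0/D)^{1/2}/L\big\}.
$$
For large $n$ we have $D\ge26m_0^2$ and $\delta L\le\delta_0$. Also $(48\delta)^{m_0}\le L^{-m_0}\le n^{-2}$.

Next, $\log(nm_0^2d^{3m_0})\le Cm_0\log d$. Since $d\le n$ and $D\ge L^2$,
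$$
\frac{m_0\log d}{pD}\le\frac C{\log L},\qquad \frac{m_0\log d}{D/m_0}\le\frac C{\log L}.
$$
So the right side of (13) tends to zero, uniformly in $p$. By (12), the separation is at least
$$
c\min\{p^\eta L^{-2\eta-1/2},\ p^{1/2}L^{-2}\}\ge c\,(p/L)^\eta L^{-\vartheta}.
$$
With (11) and Step 4, this proves part (iii). ∎

### A.2 Proof of Corollary 1

Put $x=pn^{2/(4\eta+1)}$. The ratio $\varphi(n,p)/\varphi(n,0)=\{x/\log(1+x)\}^\eta$ stays bounded exactly when $x$ does. If $p\le n^{-1/(4\eta+1)}$, then $\rho^*\asymp\varphi(n,p)$ by Theorem 1(i) and (ii). For larger $p$ we have $x\ge n^{1/(4\eta+1)}$, and Theorem 1(iii) shows that $\rho^*/\varphi(n,0)$ diverges. This proves (i). The other two parts follow by substitution. ∎

### A.3 Proof of Theorem 2

Constants in this proof may depend on $p$.

*Step 1. Upper bound.*

Put $\Delta=\gamma(0)-1$. For $1\le j\le K'$ we have $\sum_{h\le K'}\mathrm P(S_h=j)=q$. Hence, by (1),
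$$
\mathrm EV=K'\Delta^2+2\sum_{h=1}^{K'}\mathrm E\,\gamma(S_h)^2\ge q\|f-1\|_2^2-C(K')^{-2\eta}.
$$
Let $\xi_t=Y_t^2-\gamma(0)$. Write $V=K'\Delta^2+V_1+V_2$, where $V_1$ is linear and $V_2$ is quadratic in the $\xi_t$. Given $S$, the $\xi_t$ are centred with covariances $2\gamma(S_t-S_u)^2$, whose row sums are bounded. The coefficients of $V_1$ are at most $CK'|\Delta|/n$ in absolute value, so
$$
\mathrm{Var}(V_1)\le C(K'\Delta)^2/n\le C(K'/n)\,\mathrm EV.
$$

The conditional covariance of $\xi_t\xi_u$ and $\xi_{t'}\xi_{u'}$ is the sum of two products of covariances and one fourth cumulant. Over the terms of $V_2$, the products sum to at most $CnK'$. Each cumulant is a sum of 48 cyclic products of four conditional covariances of $Y$. By (1), the cumulants have total absolute value at most $Cn$. Finally, $\mathrm E(V_2\mid S)$ is an average of bounded $K'$-dependent variables. Thus $\mathrm{Var}(V_2)\le CK'/n$, and
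$$
\mathrm{Var}(V)\le C(K')^{-4\eta}(1+\mathrm EV).
$$
Under the null hypothesis, $\mathrm EV=0$. Chebyshev's inequality, with a threshold of order $(K')^{-2\eta}$, gives $\rho^*_{\mathrm{wn}}\le C(K')^{-\eta}$.

*Step 2. The alternative.*

Let $D$ be the smallest power of two with $D\ge n^{1/(4\eta+1)}$. Put $d=3D$, $\epsilon=\epsilon_0D^{-\eta}$ and $m_0=\lceil2\eta/(\eta-1/2)\rceil$. Fix an integer $r\ge\max\{m_0+2,\,2\eta+1\}$.

There is a polynomial $Q$ of degree $D-1$ with coefficients $\pm1$ and $|Q|^2\le2D$ on the unit circle. This is the Rudin–Shapiro polynomial (Rudin, 1959). Define $a$ by
$$
\sum_ja(j)z^j=\epsilon D^{-1/2}z^{D+1}(1-z)^rQ(z).
$$
For large $n$, this sequence is supported in $(D,3D]$. It is the $r$th difference of a sequence bounded by $\epsilon D^{-1/2}$.

We have $\|f_a-1\|_\infty\le C\epsilon$, so $f_a\in\mathcal F_\eta$ and $\delta\le C\epsilon_0D^{1/2-\eta}$. The mean of $|Q|^2$ is $D$, and the arc $|x|\le\pi/4$ contributes at most $D/2$ to it. Therefore $\|f_a-1\|_2\ge c\epsilon$.

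*Step 3. Moments of the edge weights.*

Let $\pi_h$ be the probability mass function of $S_h$, and let $\nabla$ be the difference operator. The negative binomial law $\pi_h$ is unimodal with maximum at most $Ch^{-1/2}$, so $\|\nabla\pi_h\|_1\le Ch^{-1/2}$. Splitting the convolution into $l$ parts gives $\|\nabla^l\pi_h\|_1\le Ch^{-l/2}$ for $l\le r$.

Consider $m\le m_0$ edges. For each of their $2m$ endpoints, take the distance to the nearest of the other $2m-1$. Let $h\in\{0,\dots,d\}$ be the largest of these distances. We claim that
$$
|\mathrm E(a_{e_1}\cdots a_{e_m})|\le C(\epsilon D^{-1/2})^m(1+h)^{-r/2}. \tag{14}
$$
This is clear for $h=0$. Otherwise, let the endpoint $t$ attain $h$, and extend the walk to $\mathbb Z$. Put $U=S_t-S_{t-h}$ and $U'=S_{t+h}-S_t$, and condition on the increments outside $(t-h,t+h]$.

The edge at $t$ has weight $a(j+U)$ or $a(j+U')$ for a fixed $j$. The other weights depend on $(U,U')$ only through $U+U'$. Sum by parts $r$ times along the lines on which $U+U'$ is constant. This moves the $r$ differences from $a$ to $\pi_h\otimes\pi_h$, and the resulting array has $\ell_1$ norm at most
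$$
\sum_{l=0}^r\binom rl\|\nabla^l\pi_h\|_1\|\nabla^{r-l}\pi_h\|_1\le Ch^{-r/2}.
$$
This proves (14).

Join endpoints whose distance is at most $h$. Every connected component has at least two endpoints, so there are at most $m$ components. The number of tuples in $\mu_m^2$ with a given $h$ is therefore at most $CD^m(1+h)^m$. Hence
$$
\mu_m^2\le C\epsilon^{2m}\sum_{h\ge0}(1+h)^{m-r}\le C\epsilon^{2m},\qquad m\le m_0 .
$$
For $m=1$ we need more. Use (14) for edges of length $h>D/2$, and $\mathrm P(S_h>D)\le e^{-D/8}$ for $h\le D/2$. This gives $\mu_1\le C\epsilon D^{(1-r)/2}\le C\epsilon_0D^{-2\eta}$.

*Step 4. Lower bound.*

For large $n$, Lemma 2 applies, and
$$
\sum_m2^m\omega_m\le C\big(\mu_1+\epsilon^2+\delta^{m_0}\big)\le C\epsilon_0D^{-2\eta}.
$$
Since $(n/d)^{1/2}\le D^{2\eta}$, inequality (6) gives $\mathrm{TV}(\mathrm P_a,\mathrm P_0)\le8n^{-2}+C\epsilon_0$. For small $\epsilon_0$ this is less than $1-\alpha-\beta$, so $\rho^*_{\mathrm{wn}}\ge cD^{-\eta}$. ∎

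## B Supplementary Material

### B.1 Proof of Lemma 1

Write $\hat{\boldsymbol\gamma}=B\mathbf W$ for the inversion step. Since $K\le n^{2/3}$, we may assume that $5K\le N/2$.

*Bias.* Put $z=p+qw$ in (3). Then
$$
\sum_{j\ge1}\gamma(j)z^{j-1}=\sum_{h\ge1}\tilde\gamma(h)q^{-h}(z-p)^{h-1},\qquad |z-p|<q .
$$
This disc contains the origin. Comparing coefficients shows that the inversion formula, summed over all $h\ge j$, maps $\tilde\gamma$ exactly to $\gamma$. Its coefficients are bounded by $2^hq^{-j}(p/q)^{h-j}\le4^j(2/3)^h$. For $j\le K$, the omitted terms $h>5K$ contribute at most $2M_0(128/243)^K$. This gives the first bound.

*Covariance.* The absolute column sums of $B$ are at most $\{(1+p)/q\}^{5K}$, and its absolute row sums are at most $(1-2p)^{-K}$. Their product bounds $\|B\|^2$, so $\|B\|^2\le e^{14pK}$.

Let $v$ be a unit vector. Then $Nv^{\mathsf T}\mathbf W$ is a quadratic form in $Y$ whose matrix has squared Frobenius norm at most $N$. Given $S$, the vector $Y$ is Gaussian, and its covariance matrix has eigenvalues in $[c_0,M_0]$. Hence $\mathrm{Var}(v^{\mathsf T}\mathbf W\mid S)\le2M_0^2/N$.

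The conditional mean is $N^{-1}\sum_t\sum_hv_h\gamma(S_{t+h}-S_t)$. The increment $\tau_s$ occurs only in terms with $t=s-l$ and $h\ge l$, where $1\le l\le5K$. For fixed $l$, the lags in these terms are distinct and at least $l$. By Cauchy–Schwarz and (1), changing $\tau_s$ changes the conditional mean by at most
$$
CN^{-1}\sum_{l\le5K}l^{-\eta}\le CK^{1/2}/N.
$$
An independent copy of $\tau_s$ differs from it with probability at most $2p$, and at most $2N$ increments matter. The Efron–Stein inequality bounds the variance of the conditional mean by $CpK/N$.

It follows that $\|\mathrm{Cov}(\hat{\boldsymbol\gamma})\|\le Ce^{15pK}/n$. With $x=pn^{2/(4\eta+1)}$, the choice of $K$ gives
$$
K^{2\eta+1/2}\,\frac{e^{15pK}}n\le(1+x)\Big\{\frac{\log(1+x)}x\Big\}^{2\eta+1/2}\le C .
$$

*Independence.* The two stretches of data are at least $N/2$ places apart. Given $S$, their cross-covariance matrix has squared Frobenius norm at most $n\sum_{j\ge N/2}\gamma(j)^2\le Cn^{1-2\eta}$. All conditional covariance eigenvalues are at least $c_0$. By the Gaussian Kullback–Leibler formula and Pinsker's inequality, setting the cross-covariance to zero changes the conditional law by at most $Cn^{1/2-\eta}$ in total variation. The two diagonal blocks depend on disjoint sets of increments, so averaging the modified law over $S$ gives the product of the marginals. ∎

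### B.2 Proof of Lemma 2

The argument is a one-dimensional cluster expansion, a method from statistical mechanics (see Kotecký and Preiss, 1986). All the estimates for it are proved here. In this proof, $\|\cdot\|_r$ is the norm of $L^r(\mathrm P_0)$.

We use three standard facts about Wick polynomials (Janson, 1997, Chapters 3 and 5):

- Homogeneous Wick polynomials of different degrees are orthogonal.
- One of degree $2m$ with coefficient array $b$ has $L^2$ norm at most $\{(2m)!\}^{1/2}\|b\|$.
- For $r\ge2$, its $L^r$ norm is at most $(r-1)^m$ times its $L^2$ norm.

*Step 1. The expansion.*

Let $N=\lceil n/d\rceil$. Observing $Nd$ values can only increase the distances to be bounded. Divide the indices into $N$ consecutive blocks of length $d$, and label each edge $(t,u)$ by the block containing $u$. An edge with label $j$ involves only observations and increments in blocks $j-1$ and $j$.

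For $J\subset\{1,\dots,N\}$, let $A_J$ be the symmetric matrix with entries $a_e$ on the edges whose labels lie in $J$, and zeros elsewhere. Then
$$
\|A_J\|\le2\sum_j|a(j)|\le2\delta,\qquad \|A_J\|_F^2\le2|J|\delta^2 .
$$
If $\delta\le1/4$, then (4) gives
$$
\|\Lambda(A_J)\|_2\le e^{|J|/16}. \tag{15}
$$
With $\mathrm E_S$ denoting expectation over the walk, define
$$
\kappa_I=\sum_{J\subset I}(-1)^{|I\setminus J|}\,\mathrm E_S\Lambda(A_J),\qquad Z_j=\mathrm E_S\Lambda(A_{\{1,\dots,j\}})=\sum_{I\subset\{1,\dots,j\}}\kappa_I .
$$
Thus $Z_j$ is the likelihood ratio of the first $j$ blocks.

Sets $I$ and $I'$ at distance at least two involve disjoint observations and disjoint increments, so $\kappa_{I\cup I'}=\kappa_I\kappa_{I'}$. Splitting off the last run of consecutive labels gives
$$
Z_j=Z_{j-1}+\sum_{i=1}^j\kappa_{[i,j]}Z_{i-2},\qquad Z_0=Z_{-1}=1.
$$
The ratios $R_j=Z_j/Z_{j-1}$ therefore satisfy $R_0=1$ and
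$$
R_j=1+\sum_{i=1}^j\kappa_{[i,j]}\prod_{s=i-1}^{j-1}R_s^{-1}. \tag{16}
$$
From now on, $I$ denotes a nonempty interval.

*Step 2. Size of the terms.*

The Wick expansion of the Gaussian density is
$$
\Lambda(A)=\sum_{m\ge0}\frac1{m!}\,{:}\big(y^{\mathsf T}Ay/2\big)^m{:}\,.
$$
To check it, integrate both sides against $e^{v^{\mathsf T}y-\|v\|^2/2}$ under $\mathrm P_0$. Each gives $e^{v^{\mathsf T}Av/2}$. By inclusion–exclusion, $\kappa_I=\sum_{m\ge|I|}\kappa_{I,m}$, where
$$
\kappa_{I,m}=\frac1{m!}\sum\mathrm E(a_{e_1}\cdots a_{e_m})\,{:}y_{t_1}y_{u_1}\cdots y_{t_m}y_{u_m}{:}\,.
$$
The sum is over tuples of edges $e_i=(t_i,u_i)$ whose set of labels is exactly $I$. These edges lie in at most $m+1$ consecutive blocks. By shift invariance, $\|\kappa_{I,m}\|_2\le2^m\mu_m$.

For a second bound, replace $a$ by $a/(4\delta)$. For this sequence, (15) gives $\|\kappa_I\|_2\le3^{|I|}$. By orthogonality and homogeneity, the original sequence satisfies $\|\kappa_{I,m}\|_2\le3^{|I|}(4\delta)^m\le(12\delta)^m$. Hence
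$$
\|\kappa_{I,m}\|_2\le\omega_m. \tag{17}
$$

Let $g$ depend only on the blocks involved in $I$, of which there are at most $|I|+1$. Stationarity, (15) and Cauchy–Schwarz give
$$
\mathrm E_a|g|\le2^{|I|}\|g\|_2. \tag{18}
$$

*Step 3. A good event.*

Primes denote the corresponding quantities for $-a$, so $\kappa'_{I,m}=(-1)^m\kappa_{I,m}$. Let $G_j$ be the event that $|\kappa_I|$ and $|\kappa'_I|$ are at most $8^{-|I|}$ for all intervals $I\subset\{1,\dots,j\}$.

With $r=\log n$, the moment inequality for Wick polynomials gives
$$
\|\kappa_I\|_r\le\sum_{m\ge|I|}(12\delta_0)^m\le(24\delta_0)^{|I|}.
$$
By Markov's inequality, $\mathrm P_0(|\kappa_I|>8^{-|I|})\le n^{-6|I|}$. By (18), the probability under $\mathrm P_a$ is at most $(2n^{-3})^{|I|}$. The same bounds hold for $\kappa_I'$. There are at most $n$ intervals of each length, so $G_N^c$ has probability at most $8n^{-2}$ under both laws.

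On $G_j$, induction in (16) gives $|R_s-1|\le\sum_{l\ge1}8^{-l}2^l=1/3$ for all $s\le j$, and likewise for $R'_s$.

*Step 4. Proof of (5).*

On $G_N$, subtract the two versions of (16) and sum over $j$. This gives
$$
\sum_j|R_j-R'_j|\le\sum_I2^{|I|}|\kappa_I-\kappa'_I|+\Big(\sum_{l\ge1}l\,8^{-l}2^{l+1}\Big)\sum_j|R_j-R'_j| .
$$
The series in parentheses equals $8/9$. Since all the ratios exceed $1/2$, it follows that
$$
|\log Z_N-\log Z_N'|\le18\sum_I2^{|I|}|\kappa_I-\kappa'_I|\quad\text{on }G_N.
$$
Therefore, by (18),
$$
\mathrm{TV}(\mathrm P_a,\mathrm P_{-a})\le\mathrm E_a(1-Z'_N/Z_N)_+\le8n^{-2}+18\sum_I4^{|I|}\|\kappa_I-\kappa'_I\|_2 .
$$
The difference $\kappa_I-\kappa_I'$ is twice the sum of the $\kappa_{I,m}$ over odd $m\ge|I|$. Now (17) and $\sum_{l=1}^m4^l\le\frac434^m$ give (5).

*Step 5. Proof of (6).*

Under $\mathrm P_0$, the variables $\xi_j=(R_j-1)\mathbf 1_{G_{j-1}}$ are martingale differences. By (16) and (17), $\|\xi_j\|_2\le2\sum_m2^m\omega_m$. Put $v=\sum_j\|\xi_j\|_2^2$. On $G_N$ we have $|\log Z_N-\sum_j\xi_j|\le\sum_j\xi_j^2$, and so
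$$
\mathrm{TV}(\mathrm P_a,\mathrm P_0)\le8n^{-2}+\min\{1,\ v^{1/2}+v\}\le8n^{-2}+2v^{1/2}.
$$
Since $N\le2n/d$, this proves (6). ∎

### B.3 Proof of Lemma 3

*Step 1. Construction.*

Let $\zeta$ have density proportional to $\cos^{2D}(x/2)$ on $[-\pi,\pi]$. For integers $|j|\le D$,
$$
\mathrm Ee^{\mathrm ij\zeta}=\binom{2D}{D+j}\Big/\binom{2D}D=\prod_{l=1}^{|j|}\Big(1-\frac{2l-1}{D+l}\Big)\le e^{-j^2/(2D)},
$$
and the expectation is zero for integers $|j|>D$. The function $\cos^{2D}(x/2)e^{Dx^2/4}$ decreases on $[0,\pi]$. Hence $|\zeta|$ is stochastically smaller than the modulus of an $\mathcal N(0,2/D)$ variable. By symmetry,
$$
\mathrm E\zeta^2\le2/D,\qquad \mathrm Ee^{y\zeta}\le e^{y^2/D}\quad(y\in\mathbb R). \tag{19}
$$

Let $b=\pi/(4m_0)$, and let $U$ be uniform on $[-b,b]$ and independent of $\zeta$. Put
$$
\Theta=\pi+U+\zeta,\qquad a(j)=\frac\epsilon{4m_0}\,\mathrm Ee^{\mathrm i(j-2D)\Theta}.
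$$
This sequence is real, is supported on $[D,3D]$, and satisfies
$$
|a(j)|\le e^{-(j-2D)^2/(2D)}. \tag{20}
$$

Let $w(x)=\mathrm P(x+\pi+\zeta\in[-b,b]+2\pi\mathbb Z)$. Its Fourier coefficients are $a(2D+j)/\epsilon$. Thus $f_a(x)=1+2\epsilon w(x)\cos(2Dx)$ and $\|a\|=\epsilon\|w\|_2$. The function $w$ takes values in $[0,1]$ and has mean $1/(4m_0)$, which gives the two upper bounds.

By (19), $\mathrm P(|\zeta|>b/2)\le8/(Db^2)\le1/2$. So $w\ge1/2$ on an interval of length $b$, and $\|w\|_2^2\ge1/(32m_0)$.

Now fix edges $e_i=(t_i,u_i)$, $1\le i\le m$, where $m\le m_0$ is odd. Let $E_s=\{i:t_i<s\le u_i\}$ index the edges that cover the increment $\tau_s$. Let $O=\{s:|E_s|\text{ is odd}\}$. These sets are deterministic, and we distinguish two cases.

*Step 2. The case $|O|>D/2$.*

Take independent copies $\Theta_i=\pi+U_i+\zeta_i$ of $\Theta$, and put $\Theta(s)=\sum_{i\in E_s}\Theta_i$. Insert the definition of $a$ and integrate out the independent increments. This gives
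$$
|\mathrm E(a_{e_1}\cdots a_{e_m})|\le\mathrm E\prod_s\frac q{|1-pe^{\mathrm i\Theta(s)}|},
$$
where every factor is at most one.

There are at most $2m$ different sets $E_s$. By (19) and a union bound, with probability at least $1-4me^{-D/(8m)}$ we have $|\sum_{i\in E_s}\zeta_i|\le\pi/4$ for all $s$. We always have $|\sum_{i\in E_s}U_i|\le\pi/4$.

On this event, $\Theta(s)$ is within $\pi/2$ of an odd multiple of $\pi$ for every $s\in O$. The corresponding factor is then at most $q\le e^{-p}$. This proves (7) in the first case.

*Step 3. The case $|O|\le D/2$.*

Put $j_i=S_{u_i}-S_{t_i}$. We claim that every realisation of the walk satisfies
$$
\sum_{s\in O}\tau_s+\sum_{i=1}^m|j_i-2D|\ge2D. \tag{21}
$$
The first sum counts the integers covered an odd number of times by the intervals $(S_{t_i},S_{u_i}]$. Replace these intervals by $(S_{t_i},S_{t_i}+2D]$. This changes the coverage of at most $\sum_i|j_i-2D|$ integers. Each new interval meets each residue class modulo $2D$ exactly once. Since $m$ is odd, each of the $2D$ classes contains an integer covered an odd number of times by the new intervals. This proves (21).

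Since $q\ge3/4$, Hoeffding's inequality gives
$$
\mathrm P\Big(\sum_{s\in O}\tau_s>D\Big)\le\mathrm P\{\mathrm{Bin}(D,q)\le D/2\}\le e^{-D/8}.
$$
Outside this event, (21) gives $\sum_i(j_i-2D)^2\ge D^2/m$. By (20), we then have $|a_{e_1}\cdots a_{e_m}|\le e^{-D/(2m)}$. The product is always at most one in absolute value, so
$$
|\mathrm E(a_{e_1}\cdots a_{e_m})|\le e^{-D/8}+e^{-D/(2m)}.
$$
This proves (7) in the second case. ∎
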